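\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A short proof of efficiency for the drift of\\ fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the Cram\'er--Rao type bound of Es-Sebaiy,
Ouassou and Ouknine for the drift of a fractional Brownian motion. It works for
every Hurst parameter $H\in(0,1)$, needs no adaptedness, and shows that the
observed path is the only unbiased estimator. We also obtain the superefficiency
of their James--Stein type estimators by dilating the Gaussian density.
\end{abstract}

\section{Introduction}

Let $T>0$ and $0<H<1$. Denote by $\Omega$ the space of continuous paths
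$[0,T]\to\mathbb{R}^d$ starting at $0$, by $B^H=(B^{H,1},\ldots,B^{H,d})$ the
coordinate process, and by $\mathcal F$ the $\sigma$-field that it generates.
Under the law $P$ of fractional Brownian motion (fBm), the components of $B^H$
are independent centered Gaussian processes with
\begin{equation}\label{cov}
E(B^{H,i}_sB^{H,i}_u)=\tfrac12\left(s^{2H}+u^{2H}-|s-u|^{2H}\right).
\end{equation}
The unknown drift $\theta$ ranges over the vector space
\[
M=\left\{\varphi:[0,T]\to\mathbb{R}^d\,;\
\varphi^i\in I^1_{0^+}(L^2)\cap I^{H+\frac12}_{0^+}(L^2),\ i=1,\ldots,d\right\},
\]
where $L^2=L^2([0,T])$ and $I^\alpha_{0^+}$ is the integral of order $\alpha$.
We write $P_\theta$ for the law of $B^H+\theta$ under $P$. An estimator is a
jointly measurable process $\xi$ on $(\Omega,\mathcal F)$, and its risk is
\[
\mathcal R(\theta,\xi)=E_\theta\int_0^T\|\xi_t-\theta_t\|^2\,dt.
\]

For the mean of a normal vector in $\mathbb{R}^d$, the observation is the best
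unbiased estimator. This follows either from the Cram\'er--Rao inequality or from
the completeness argument of Lehmann and Scheff\'e \cite{LS}. When $d\ge3$, biased
estimators with smaller risk were found by Stein \cite{S56}, James and Stein
\cite{JS}, and Baranchik \cite{Ba}.

Privault and R\'eveillac \cite{PR} carried the Cram\'er--Rao method over to the
drift of a continuous Gaussian martingale. Musta, Pratelli and Trevisan
\cite{MPT} observed that their argument does not need adaptedness. For fBm with
$H<\frac12$, the main theorem of Es-Sebaiy, Ouassou and Ouknine
\cite[Theorem 1]{EOO} states that every unbiased adapted estimator satisfies
\begin{equation}\label{CR}
\mathcal R(\theta,\xi)\ \ge\ \mathcal R(\theta,B^H)=\frac{d\,T^{2H+1}}{2H+1},
\qquad\theta\in M.
\end{equation}
Their argument represents $B^H$ as a Volterra integral and inverts the kernel by
fractional calculus. It then differentiates a Girsanov density, applies the
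Cauchy--Schwarz inequality, and estimates the resulting Gamma factors.

One can also approach (\ref{CR}) through the Hilbert space theory of Gaussian
shift models; see Parzen \cite{Pa}, \v Stulajter \cite{St} and, for a recent
account of efficiency bounds, Tsang \cite{Ts}. Besides that theory, one then
needs the density of $M$ in the reproducing kernel space of fBm. This space is
identified in \cite{DU}.

In Section 3 we prove (\ref{CR}) with no stochastic integral, inverse kernel,
reproducing kernel space or information inequality. The point is to integrate the
path against smooth functions \emph{of integral zero}. These integrals still
determine the path. Tilting by one of them adds a smooth drift, because the
singular term $s^{2H}$ of (\ref{cov}) drops out. The model is therefore stable
under these tilts, and uniqueness of the Laplace transform forces $\xi=B^H$.

The ingredients are classical, and our contribution is to combine them into a
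short proof. The tilt is the simplest case of the Cameron--Martin formula
\cite{CM}, and we prove it below. The Laplace transform step is the one used for
exponential families in \cite{LS} and for Gaussian exponentials in
\cite[Lemma 1.1.2]{Nu}. Test functions of integral zero are standard in the study
of stationary increments \cite{GV}.

In Section 4 we prove the other principal result of \cite{EOO}, their Theorem 3
on James--Stein type estimators, again for all $H\in(0,1)$. Their general risk
criterion and their maximum likelihood interpretation of $B^H$ are not needed and
are not discussed.

\section{Preliminaries}

We use the uniqueness theorem for Laplace transforms in the following form (see
\cite[Sections 29 and 30]{Bi}).
\begin{itemize}
\item[(U)] If two finite positive measures $\mu,\nu$ on $\mathbb{R}^n$ satisfy
$\int e^{\langle\lambda,x\rangle}\mu(dx)=\int e^{\langle\lambda,x\rangle}\nu(dx)<\infty$
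for all $\lambda\in\mathbb{R}^n$, then $\mu=\nu$.
\end{itemize}

All we need to know about the vector space $M$ is that
\begin{equation}\label{smooth}
\psi\in C^\infty([0,T];\mathbb{R}^d),\quad\psi(0)=0
\qquad\Longrightarrow\qquad\psi\in M.
\end{equation}
Recall that
$I^\alpha_{0^+}g(s)=\Gamma(\alpha)^{-1}\int_0^s(s-u)^{\alpha-1}g(u)\,du$, and that
$I^\alpha_{0^+}I^\beta_{0^+}=I^{\alpha+\beta}_{0^+}$ by the Beta integral. For
$H<\frac12$, which is the case considered in \cite{EOO}, (\ref{smooth}) follows
from
\[
\psi=I^1_{0^+}\psi'=I^{H+\frac12}_{0^+}\bigl(I^{\frac12-H}_{0^+}\psi'\bigr).
\]
For $H\ge\frac12$ we use instead
\[
\psi=\psi'(0)s+I^2_{0^+}\psi''
=I^{H+\frac12}_{0^+}\left(\frac{\psi'(0)\,s^{\frac12-H}}{\Gamma(\frac32-H)}
+I^{\frac32-H}_{0^+}\psi''\right),
\]
where the function in parentheses is square integrable since $H<1$.

\section{Unbiased estimators and the Cram\'er--Rao type bound}

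We call $\xi$ \emph{unbiased} if $\xi_t$ is $P_\varphi$-integrable and
$E_\varphi\xi_t=\varphi_t$ for all $\varphi\in M$ and $t\in[0,T]$. The estimator
$B^H$ is unbiased, and $E_\theta\|B^H_t-\theta_t\|^2=d\,t^{2H}$.

Let $\mathcal D$ be the vector space of smooth functions
$f:\mathbb{R}\to\mathbb{R}^d$ with compact support in $(0,T)$ and $\int f=0$. For
$f\in\mathcal D$ put
\[
Y_f=\int_0^T\langle f(u),B^H_u\rangle\,du .
\]

\begin{lemma}\label{tilt}
For all $\theta\in M$ and $f\in\mathcal D$ there is $\psi\in M$ such that
\[
dP_{\theta+\psi}=\frac{e^{Y_f}}{E_\theta e^{Y_f}}\,dP_\theta .
\]
\end{lemma}

\begin{proof}
Set $\psi^i_s=\Cov_\theta(B^{H,i}_s,Y_f)$. By (\ref{cov}) and $\int f=0$,
\[
\psi_s=\frac12\int_0^T\left(u^{2H}-|s-u|^{2H}\right)f(u)\,du
=\frac12\int_{\mathbb{R}}|u|^{2H}\bigl(f(u)-f(u+s)\bigr)\,du .
\]
This is smooth in $s$ and vanishes at $s=0$, so $\psi\in M$ by (\ref{smooth}).
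If $V$ is a finite linear combination of the variables $B^{H,i}_s$, then
$(V,Y_f)$ is Gaussian under $P_\theta$. Hence
\[
\frac{E_\theta e^{V+Y_f}}{E_\theta e^{Y_f}}
=e^{\Cov_\theta(V,Y_f)}E_\theta e^{V}=E_{\theta+\psi}\,e^{V}.
\]
By (U), the two measures have the same finite-dimensional distributions.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<H<1$ and let $\xi$ be an unbiased estimator, adapted or not. Then
$\xi_t=B^H_t$ $P_\theta$-almost surely, for all $\theta\in M$ and $t\in[0,T]$. In
particular (\ref{CR}) holds, with equality.
\end{theorem}

\begin{proof}
Fix $\theta$, $t$ and $i$, and let $Z=\xi^i_t-B^{H,i}_t$. Since $E_\varphi Z=0$
for all $\varphi\in M$, Lemma \ref{tilt} gives
\[
E_\theta\bigl[Z^+e^{Y_f}\bigr]=E_\theta\bigl[Z^-e^{Y_f}\bigr]<\infty,
\qquad f\in\mathcal D .
\]
As $Y_f$ is linear in $f$, (U) shows that each vector $(Y_{f_1},\ldots,Y_{f_n})$
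has the same distribution under the finite measures $Z^+dP_\theta$ and
$Z^-dP_\theta$. These measures therefore agree on $\sigma(Y_f;f\in\mathcal D)$.

This $\sigma$-field is $\mathcal F$. Indeed, let $p_n$ and $q_n$ be smooth
probability densities with compact support in $(0,T)$, lying within distance
$1/n$ of $s$ and of $0$ respectively. If $e_j$ is the $j$th basis vector of
$\mathbb{R}^d$, then $(p_n-q_n)e_j\in\mathcal D$, and by continuity of the paths
\[
Y_{(p_n-q_n)e_j}\longrightarrow B^{H,j}_s-B^{H,j}_0=B^{H,j}_s
\qquad\text{everywhere on }\Omega.
\]

Thus $Z^+=Z^-$, that is $Z=0$, $P_\theta$-almost surely. It follows that
$E_\theta\|\xi_t-\theta_t\|^2=d\,t^{2H}$, and we integrate over $[0,T]$.
\end{proof}

\begin{remark}
In \cite{EOO}, the measure $P_\theta\ll P$ is constructed on an abstract space by
Girsanov's theorem, so that $B^H-\theta$ is an fBm. An adapted estimator is a
function of the path $B^H$, up to $P$-null sets. Its mean and its risk are
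therefore those computed here, and Theorem \ref{main} contains
\cite[Theorem 1]{EOO}.
\end{remark}

\begin{remark}
The proof also avoids two difficulties in the arXiv version of \cite{EOO}. First,
the intermediate bound
$d\,t^{2H}\le\Gamma(H+\frac32)^2E_\theta\|\xi_t-\theta_t\|^2$ stated there fails
for $\xi=B^H$, since $\Gamma(H+\frac32)<1$ when $H<\frac12$. Second, the drift is
perturbed in the direction $s\mapsto s^{2H}$. For $H\le\frac14$ this function is
not in $M$, because its derivative is not square integrable at $0$. The same is
true of the optimal Cram\'er--Rao direction $s\mapsto E(B^{H,i}_sB^{H,i}_t)$,
$t>0$, so in this range that method needs an additional approximation argument.
\end{remark}

\section{Superefficiency of James--Stein type estimators}

Let $d\ge3$ and $a>0$, and let $r:(0,\infty)\to[0,1]$ be nondecreasing. Put
$q(x)=r(\|x\|^2)/\|x\|^2$ for $x\ne0$, and $q(0)=0$. The estimators of
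\cite{EOO} are
\begin{equation}\label{delta}
\delta_t=B^H_t-a\,t^{2H}q(B^H_t)\,B^H_t,\qquad t\in[0,T].
\end{equation}
At a fixed time this is Baranchik's estimator of a normal mean \cite{Ba}, and the
inequality below is known. It is usually obtained by Stein's integration by parts
\cite{S81}. By dilating the density instead, we need no derivative of $r$, no
divergence computation and no discussion of boundary terms at the origin.

\begin{lemma}\label{dil}
If $X\sim N(m,\sigma^2I_d)$ with $\sigma>0$, then $Eq(X)<\infty$ and
\[
E\bigl[q(X)\langle X,X-m\rangle\bigr]\ \ge\ (d-2)\,\sigma^2Eq(X),
\]
with equality when $r$ is constant.
\end{lemma}

\begin{proof}
Let $p$ be the density of $X$. For $\lambda>0$, the substitution $y=\lambda x$
gives
\[
F(\lambda):=\lambda^{d-2}\int_{\mathbb{R}^d}q(x)\,p(\lambda x)\,dx
=\int_{\mathbb{R}^d}\frac{r(\|y\|^2/\lambda^2)}{\|y\|^2}\,p(y)\,dy .
\]
So $F$ is nonincreasing, and it is constant if $r$ is constant. For
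$\lambda\in[\frac12,2]$, the function $q(x)p(\lambda x)$ and its
$\lambda$-derivative are dominated by $C\|x\|^{-2}e^{-c\|x\|^2}$ for some
$C,c>0$. This bound is integrable since $d\ge3$. Hence $Eq(X)=F(1)$ is finite,
and differentiating the first integral yields
\[
0\ \ge\ F'(1)=(d-2)Eq(X)-\sigma^{-2}E\bigl[q(X)\langle X,X-m\rangle\bigr].
\qedhere
\]
\end{proof}

\begin{theorem}\label{stein}
Let $0<H<1$, $d\ge3$ and $0<a\le2(d-2)$, and let $r:(0,\infty)\to[0,1]$ be
continuous and nondecreasing. Then the estimator (\ref{delta}) satisfies
\[
\mathcal R(\theta,\delta)<\mathcal R(\theta,B^H)\qquad\text{for all }\theta\in M,
\]
unless $r\equiv0$, or $r\equiv1$ and $a=2(d-2)$. In these two cases the risks are
equal.
\end{theorem}

\begin{proof}
Fix $t>0$. Expand the square and apply Lemma \ref{dil} with $X=B^H_t$,
$m=\theta_t$ and $\sigma^2=t^{2H}$:
\begin{align*}
E_\theta\|\delta_t-\theta_t\|^2-d\,t^{2H}
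&=a^2\sigma^4E_\theta\bigl[q(X)\,r(\|X\|^2)\bigr]
-2a\sigma^2E_\theta\bigl[q(X)\langle X,X-m\rangle\bigr]\\
&\le-a\sigma^4E_\theta\Bigl[q(X)\bigl(2(d-2)-a\,r(\|X\|^2)\bigr)\Bigr].
\end{align*}
The last integrand is nonnegative. Outside the two exceptional cases, continuity
gives an interval on which $0<ar<2(d-2)$. Since $X$ has a positive density, the
right-hand side is then strictly negative. In the exceptional cases $r$ is
constant, so the inequality is an equality, and the right-hand side is zero.
Integration over $t$ completes the proof.
\end{proof}

This contains \cite[Theorem 3]{EOO}, where $H<\frac12$ and $r$ is differentiable
and increasing. If constant functions count as increasing, the two exceptional
cases must be excluded there for the domination to be strict. In particular,
$r\equiv1$ gives the following precise form of \cite[Corollary 2]{EOO}.

\begin{corollary}
Let $0<H<1$ and $d\ge3$. For every $\theta\in M$, the risk of the estimator
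\[
\left(1-\frac{a\,t^{2H}}{\|B^H_t\|^2}\right)B^H_t,\qquad t\in(0,T],
\]
is strictly smaller than that of $B^H$ if $0<a<2(d-2)$, and equal to it if
$a=2(d-2)$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{Ba} A. J. Baranchik, A family of minimax estimators of the mean of a
multivariate normal distribution, \emph{Ann. Math. Statist.} 41 (1970), 642--645.

\bibitem{Bi} P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{CM} R. H. Cameron and W. T. Martin, Transformations of Wiener integrals
under translations, \emph{Ann. of Math.} 45 (1944), 386--396.

\bibitem{DU} L. Decreusefond and A. S. \"Ust\"unel, Stochastic analysis of the
fractional Brownian motion, \emph{Potential Anal.} 10 (1999), 177--214.

\bibitem{EOO} K. Es-Sebaiy, I. Ouassou and Y. Ouknine, Estimation of the drift of
fractional Brownian motion, arXiv:0905.1419 (2009).

\bibitem{GV} I. M. Gel'fand and N. Ya. Vilenkin, \emph{Generalized Functions},
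Vol.~4, Academic Press, 1964.

\bibitem{JS} W. James and C. Stein, Estimation with quadratic loss, \emph{Proc.
Fourth Berkeley Symp. Math. Statist. Probab.}, Vol.~1 (1961), 361--379.

\bibitem{LS} E. L. Lehmann and H. Scheff\'e, Completeness, similar regions, and
unbiased estimation, I and II, \emph{Sankhy\=a} 10 (1950), 305--340, and 15
(1955), 219--236.

\bibitem{MPT} E. Musta, M. Pratelli and D. Trevisan, Functional Cramer--Rao bounds
and Stein estimators in Sobolev spaces, for Brownian motion and Cox processes,
arXiv:1507.01494 (2015).

\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd
ed., Springer, 2006.

\bibitem{Pa} E. Parzen, \emph{Time Series Analysis Papers}, Holden-Day, 1967.

\bibitem{PR} N. Privault and A. R\'eveillac, Stein estimation for the drift of
Gaussian processes using the Malliavin calculus, \emph{Ann. Statist.} 36 (2008),
2531--2550. Extended version: arXiv:0805.2002.

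\bibitem{S56} C. Stein, Inadmissibility of the usual estimator for the mean of a
multivariate normal distribution, \emph{Proc. Third Berkeley Symp. Math. Statist.
Probab.}, Vol.~1 (1956), 197--206.

\bibitem{S81} C. Stein, Estimation of the mean of a multivariate normal
distribution, \emph{Ann. Statist.} 9 (1981), 1135--1151.

\bibitem{St} F. \v Stulajter, Nonlinear estimators of polynomials in mean values
of a Gaussian stochastic process, \emph{Kybernetika} 14 (1978), no.~3.

\bibitem{Ts} M. Tsang, Unified theory of classical and quantum semiparametric
efficiency, arXiv:2607.21524 (2026).

\end{thebibliography}

\end{document}
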